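# Simultaneous Effect-Wise Inference for Smoothing Spline ANOVA: Extreme Value Laws for Interactions and a Transition at Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise confidence intervals are available for every effect in smoothing spline ANOVA. Reading them across a whole interaction surface requires the law of the largest studentized error. We prove that this maximum, over an interior box, has a Gumbel limit for interactions of every order $k\ge2$, and that its normalization differs from that of the classical theory of smooth fields. For $k=2$, the Rice constant is replaced by a strictly smaller Pickands-type constant. For $k\ge3$, even the leading term changes. The location and the scale are then governed by two different constants, both computed from the null distribution of Fisher's periodogram test. For $k=3$ we also obtain the second term of the critical value, which is proportional to the first zero of the Airy function. The errors need only four moments.

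**Key Words:** Branching random walk, Extreme value theory, Interaction effect, Simultaneous confidence band, Smoothing spline ANOVA, Tensor-product Sobolev space

## 1 Introduction

A smoothing spline ANOVA fit (Lin, 2000; Gu, 2013) is usually read one effect at a time. Cho and Liu (2026) justified this practice by proving a pointwise central limit theorem for each estimated effect. In their data analysis they draw the resulting intervals over an interaction surface and report the regions where zero is excluded. The error rate of such a reading depends on the largest studentized error over the surface. This paper determines its limit law.

For univariate smoothers the answer goes back to Bickel and Rosenblatt (1973). Shang and Cheng (2013) obtained it for smoothing splines, and Kim and Choi (2026) construct bands for additive components. For a smooth stationary field in $k$ variables with correlation length $1/N$, the maximum is close to $\sqrt{2k\log N}$, its fluctuations have the reciprocal size, and the remaining constant is given by the Rice formula (Piterbarg, 1996). The same local approximation underlies the tube method (Sun and Loader, 1994; Krivobokova, Kneib and Claeskens, 2010).

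Less is known for interactions. Liu, Li and Li (2023) study derivatives, and Tuo and Zou (2024) study linear functionals. The theory of Chernozhukov, Chetverikov and Kato (2017) compares a maximum with a Gaussian or bootstrap maximum, but does not identify its location, scale or law. We know of no earlier extreme value limit for an interaction fitted with a tensor-product penalty.

Let $\lambda$ be the tuning parameter and $m$ the Sobolev order, and put $N=\lambda^{-1/(2m)}$ and $L=\log N$. For the largest studentized error $\mathcal M_n$ of a $k$-factor interaction, we prove

$$\mathbb P\{\theta_k\sqrt L\,(\mathcal M_n-u_\lambda)\le s\}\to\exp(-e^{-s}),\qquad u_\lambda\sim\gamma_k\sqrt L .$$

The classical values would be $\theta_k^2=\gamma_k^2=2k$. They hold for $k=2$ and fail for every $k\ge3$. For example,

$$\theta_3^2=3+\sqrt6,\qquad \gamma_3^2=8-\tfrac89\sqrt6 .$$

We find $u_\lambda$ to the full precision of the limit law for $k=2$, and its second term for $k=3$.

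The proofs start from a covariance formula that places the error field between two Gaussian models on trees. The constant $\gamma_k$ then takes the concave-hull form of Bovier and Kurkova (2004). Bolthausen and Kistler (2006) treat related non-hierarchical models, and comparison with trees is standard for log-correlated fields (Ding, Roy and Zeitouni, 2017). The Airy correction on a single tree is due to Mallein (2015) and Maillard and Zeitouni (2016). Tree comparisons are too coarse to give a limit law. We obtain it by sharpening logarithmic tail estimates with Ehrhard's inequality and then decoupling the maxima of whole blocks.

Section 2 describes the model and the error field, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Supplement.

## 2 Model Specification and the Error Field

### 2.1 Model Specification

We work in the setting of Cho and Liu (2026). The data are $n$ independent copies of $Y=f^*(X)+\epsilon$, with $X$ uniform on $[0,1]^d$. The error is independent of $X$, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

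Fix $m\ge2$. The functions in the Sobolev space $W_2^m[0,1]$ with integral zero form a Hilbert space with squared norm

$$\sum_{l=1}^{m-1}\Big(\int_0^1f^{(l)}\Big)^2+\int_0^1(f^{(m)})^2 .\tag{1}$$

For nonempty $S\subseteq\{1,\dots,d\}$, let $\mathcal H_S$ be the tensor product of these spaces over $j\in S$, with squared norm $J_S$. Let $\mathcal H_\emptyset$ be the constants, with $J_\emptyset=0$. The fixed function $f^*=\sum_Sf_S^*$ lies in $\mathcal H=\oplus_{S\in\mathbb S}\mathcal H_S$, where $\emptyset\in\mathbb S$. With $J(f)=\sum_SJ_S(f_S)$, the estimator is

$$\hat f=\sum_{S\in\mathbb S}\hat f_S=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\lambda J(f).$$

### 2.2 Eigensystem and Studentized Error

Let $\psi_v$, $v\in\mathbb N$, be the $L_2$-orthonormal eigenfunctions of the form (1), with eigenvalues $\nu_v^{2m}$, where $0<\nu_1\le\nu_2\le\cdots$. Fix $S\in\mathbb S$ with $k=|S|\ge2$. For $\mathbf v\in\mathbb N^k$ write $\psi_{\mathbf v}(x)=\prod_j\psi_{v_j}(x_j)$ and $\nu_{\mathbf v}=\prod_j\nu_{v_j}$. Put

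$$w(t)=(1+t^{2m})^{-2},\qquad \bar w=\int_0^\infty w,\qquad \mathcal V(x,y)=\sum_{\mathbf v}w(\nu_{\mathbf v}/N)\psi_{\mathbf v}(x)\psi_{\mathbf v}(y),$$

and $\mathcal V(x)=\mathcal V(x,x)$. The intervals of Cho and Liu are $\hat f_S(x)\pm z_{1-\alpha/2}\,\sigma\sqrt{\mathcal V(x)/n}$. For a fixed closed box $B\subset(0,1)^k$ with nonempty interior, we study

$$\mathcal M_n=\sup_{x\in B}\frac{\sqrt n\,|\hat f_S(x)-f^*_S(x)|}{\sigma\sqrt{\mathcal V(x)}}.$$

**Assumption 1.** The sequence $\lambda$ is deterministic, and $n^{\varepsilon}\le N\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$. In addition, one of the following holds:

- (a) $f_S^*=0$;
- (b) $n\lambda L^2\to0$;
- (c) $\sum_{\mathbf v}\nu_{\mathbf v}^{4m}(\int f_S^*\psi_{\mathbf v})^2<\infty$ and $n\lambda^2L\to0$.

The range of $N$ contains all three tuning orders considered by Cho and Liu. Condition (c) is their condition for pointwise inference, with one extra logarithm.

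### 2.3 Correlation Structure

Let $Z$ be the centered Gaussian field with covariance $\rho(x,y)=\mathcal V(x,y)/\sqrt{\mathcal V(x)\mathcal V(y)}$, and let $M_A=\sup_A|Z|$. Let $b$ be uniform on the simplex $\{b\in[0,1]^k:\sum_jb_j=1\}$, and define

$$G(a)=\mathbb P(b_j\le a_j\text{ for all }j),\qquad F(c)=\mathbb P(\max_jb_j\le c)=\sum_{i=0}^k(-1)^i\binom ki(1-ic)_+^{k-1}.$$

The last formula is due to Fisher (1929).

**Lemma 1.** *For $x,y\in B$, put $r_j=|x_j-y_j|$ and $a_j=\min\{1,\log(1/r_j)/L\}$. Uniformly in $x$ and $y$:*

1. *$\mathcal V(x,y)=\dfrac{\bar wNL^{k-1}}{\pi^k(k-1)!}\{G(a)+O(1/L)\}$, and hence $\rho(x,y)=G(a)+O(1/L)$;*
2. *$|\rho(x,y)|\le C/(Nr_1\cdots r_k)$;*
3. *$\mathbb E\{Z(x)-Z(y)\}^2\le CN^2|x-y|^2/L^{k-1}$.*

Thus the variance is spread evenly over the frequencies $(N^{b_1},\dots,N^{b_k})$, and two points share those frequencies that separate them in no coordinate. Part 1 also verifies, at every interior point, the order of $\mathcal V(x)$ that Cho and Liu assume in their Theorem 3.

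Let $c_*$ maximize $F(c)/c$ on $(0,1]$, put $F_*=F(c_*)$, and define

$$\theta_k=\sqrt{2kc_*/F_*},\qquad \gamma_k=\theta_kF_*+\int_{c_*}^1\sqrt{2kF'(c)}\,dc .\tag{2}$$

**Lemma 2.** *For all $a\in[0,1]^k$,*

$$F(\min_ja_j)\le G(a)\le\frac1k\sum_jF(a_j).\tag{3}$$

*The maximizer $c_*$ is unique. If $k=2$, then $c_*=1$ and $\theta_2=\gamma_2=2$. If $k\ge3$, then $c_*<1$, $F'$ decreases strictly on $[c_*,1]$ from the value $2k/\theta_k^2$, and $\theta_k<\gamma_k<\sqrt{2k}$. As $k\to\infty$, $\theta_k^2\sim\gamma_k^2\sim2\log k$.*

**Lemma 3.** *Under Assumption 1 there is $\delta_n=o(L^{-1/2})$ such that, uniformly in $u$,*

$$\mathbb P(M_B\le u-\delta_n)-o(1)\le\mathbb P(\mathcal M_n\le u)\le\mathbb P(M_B\le u+\delta_n)+o(1).$$

## 3 Simultaneous Inference for Interactions

### 3.1 Limit Law and Confidence Bands

Let $u_\lambda$ be the $e^{-1}$-quantile of $M_B$. It depends only on $m$, $k$, $\lambda$ and $B$.

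**Theorem 1. (Effect-Wise Extreme Value Law)** *Suppose that Assumption 1 holds. For every $k\ge2$ we have $u_\lambda=\{\gamma_k+o(1)\}\sqrt L$, and*

$$\mathbb P\{\theta_k\sqrt L\,(\mathcal M_n-u_\lambda)\le s\}\to\exp(-e^{-s}),\qquad s\in\mathbb R .$$

The proof is in Section S4.1. It follows that the band

$$\hat f_S(x)\pm\Big\{u_\lambda-\frac{\log(-\log(1-\alpha))}{\theta_k\sqrt L}\Big\}\,\sigma\sqrt{\mathcal V(x)/n},\qquad x\in B,$$

has asymptotic coverage exactly $1-\alpha$. The same holds with any $\hat\sigma=\sigma+o_{\mathbb P}(1/L)$ in place of $\sigma$. By contrast, when $f_S^*=0$, the pointwise intervals exclude zero somewhere with probability tending to one.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $c_*$ | 1 | 0.816 | 0.674 | 0.582 |
| $\theta_k^2$ (scale) | 4 | 5.45 | 6.26 | 6.87 |
| $\gamma_k^2$ (location) | 4 | 5.82 | 7.16 | 8.18 |
| classical value $2k$ | 4 | 6 | 8 | 10 |

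**Remark 1.** Two natural multiplicity corrections fail. The effect has about $NL^{k-1}$ degrees of freedom. Correcting for that many comparisons gives the multiplier $\sqrt{2L}$, whose coverage tends to zero because $\gamma_k^2\ge\theta_k^2>2$. Correcting for the $N^k$ resolution cells gives $\sqrt{2kL}$, which for $k\ge3$ is too large by a factor that is unbounded in $k$.

### 3.2 Two-Factor Interactions

For $x\in(0,1)$, let $W_x$ be the centered Gaussian process with stationary increments, $W_x(0)=0$, and variance

$$\Gamma_x(s)=\frac{8\pi}{\bar w}\sum_v\frac{\psi_v^2(x)}{\nu_v}\int_0^\infty w(t)\{1-\cos(st/\nu_v)\}\,dt .$$

Put $\Theta_x=W_x-\Gamma_x/2$ and

$$H_T(x)=\mathbb E\sup_{0\le s\le T}e^{\Theta_x(s)},\qquad H(x)=\lim_{T\to\infty}H_T(x)/T .$$

This is a generalized Pickands constant (Dębicki, Engelke and Hashorva, 2017).

**Theorem 2. (Exact Centering for Two Factors)** *Let $k=2$. Then $K=\int_BH(x_1)H(x_2)\,dx$ is finite and positive, and*

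$$u_\lambda=2\sqrt L+\frac{\log(K/\sqrt{2\pi L})}{2\sqrt L}+o(L^{-1/2}).$$

*Moreover, $H(x)<\{\Gamma_x''(0)/(4\pi)\}^{1/2}$ for every $x$.*

The proof is in Section S4.2. The upper bound is the Rice constant, which would be exact if $\Gamma_x$ were quadratic. Here $\Gamma_x$ grows only logarithmically, and the Rice constant is strictly too large although the fitted surface is smooth.

### 3.3 Three-Factor Interactions

For $k=3$ and $c\ge1/2$ we have $F(c)=1-3(1-c)^2$. Hence $c_*=\sqrt{2/3}$, $\theta_3^{-2}=1-c_*$ and $\gamma_3=\theta_3F_*+4\theta_3^{-3}$. Let $-\mathsf a=-2.3381\ldots$ be the largest zero of the Airy function.

**Theorem 3. (Airy Correction for Three Factors)** *Let $k=3$. Then*

$$u_\lambda=\Big(8-\tfrac89\sqrt6\Big)^{1/2}L^{1/2}-\{A+o(1)\}L^{-1/6},\qquad A=\frac{18\,\mathsf a}{5\cdot2^{2/3}(3+\sqrt6)^{5/6}}\approx1.29 .$$

The proof is in Section S4.3. The correction is much larger than the Gumbel scale $L^{-1/2}$. Consequently, every multiplier of the traditional form $c\sqrt L+O(\log L/\sqrt L)$ has limiting coverage zero or one for a three-factor interaction.

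## 4 Conclusion

The largest error of a fitted interaction has a Gumbel limit at every order, but the smooth-field normalization fails: in the constant term for two factors, and in the leading term from three factors on.

The results concern interior boxes, uniform design and deterministic tuning. The expansions are in powers of $\log N$, and we make no claim about their finite-sample accuracy. For $k\ge3$ they do not reach the Gumbel scale, so $u_\lambda$ in the band must be computed from the known field $Z$. The second term for $k\ge4$ and the influence of the boundary remain open.

---

# Supplement

## S1 Notations

We write $\theta=\theta_k$, $\gamma=\gamma_k$, and $\bar\Phi=1-\Phi$ for the standard normal tail. The variables $\xi,\xi_1,\xi_2,\dots$ are standard normal and independent of everything else. Constants $C$ do not depend on $N$. The inequalities of Slepian, Sudakov–Fernique, Dudley and Borell–TIS are used as in Adler and Taylor (2007).

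An *$\eta$-box* is a box in $B$ with all sides of exact order $N^{-\eta}$. A *cell* is a box with sides $O(1/N)$. By Lemma 1(3) and the Dudley and Borell–TIS inequalities, the oscillation of $Z$ on a cell satisfies

$$\mathbb P\{L^{(k-1)/2}\operatorname{osc}Z>y\}\le Ce^{-y^2/C}.\tag{S1}$$

## S2 Proofs of Lemmas

**Proof of Lemma 1.** If $f\in\operatorname{span}\{\psi_v:\nu_v\le\omega\}$ and $\|f\|_2=1$, then $\|f^{(m)}\|_2\le\omega^m$. The Gagliardo–Nirenberg inequality gives $\|f^{(l)}\|_\infty\le C\omega^{l+1/2}$ for $l=0,1$. Maximizing over $f$,

$$\sum_{\nu_v\le\omega}|\psi_v^{(l)}(x)|^2\le C\omega^{2l+1},\qquad x\in[0,1],\ \omega>0,\ l=0,1.\tag{S2}$$

The form (1) on $W_2^m[0,1]$ defines a nonnegative self-adjoint extension of $(-1)^md^{2m}/dx^{2m}$ on $C_c^\infty(0,1)$, because $\int\phi^{(l)}=0$ for test functions $\phi$ and $l\ge1$. Its eigenfunctions are $1$ and the $\psi_v$. Hörmander's (1968, Theorem 5.1) estimate of the spectral function holds for every positive self-adjoint extension of an elliptic operator. Applied to this operator plus the identity, it states that

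$$e(\omega;x,y):=\sum_{\nu_v\le\omega}\psi_v(x)\psi_v(y)=\frac1\pi\int_0^\omega\cos(t|x-y|)\,dt+O(1),\tag{S3}$$

uniformly for $\omega>0$ and $x,y$ in a compact subset of $(0,1)$.

*Part 1.* Put $g(z)=e^zw(e^z)$, so that $g(z)\le e^{-|z|}$ and $\int g=\bar w$. Let $\mathsf m_j=\sum_v\nu_v^{-1}\psi_v(x_j)\psi_v(y_j)\delta_{\log\nu_v}$. Then

$$\mathcal V(x,y)=N\int g(z_1+\dots+z_k-L)\prod_jd\mathsf m_j(z_j).$$

Let $\ell_j=\log(1/r_j)\in(0,\infty]$, and let $\mathsf m_j^0$ be $1/\pi$ times Lebesgue measure on $[0,\ell_j]$. All these measures are supported in $[-C,\infty)$, and by (S2) they have bounded total variation on unit intervals. We claim that

$$\Big|\int g(z-z_0)\,d(\mathsf m_j-\mathsf m_j^0)(z)\Big|\le C\big(e^{-|z_0|}+e^{-|z_0-\ell_j|}\big).\tag{S4}$$

For $z_0\le0$, both integrals are $O(e^{z_0})$. For $z_0>0$, put $s=e^{z_0-\ell_j}$. By (S3) and integration by parts, the two integrals equal $\pi^{-1}\int_0^\infty w(t)\cos(st)\,dt$ and $\pi^{-1}\int_0^{1/s}w$, up to $O(e^{-z_0})$. These differ by $O(\min\{s,1/s\})$, which proves (S4).

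Now replace each $\mathsf m_j$ by $\mathsf m_j^0$ in turn, using (S4) with $z_0=L-\sum_{i\ne j}z_i$. The convolution of the other $k-1$ total variation measures gives mass at most $C(1+|s|)^{k-2}$ to $[s,s+1]$ and none to $(-\infty,-C)$. Each replacement therefore costs $O(NL^{k-2})$. What remains is

$$\frac N{\pi^k}\int_0^\infty g(s-L)\frac{s^{k-1}}{(k-1)!}\,G(\ell_1/s,\dots,\ell_k/s)\,ds .$$

Since $G$ is Lipschitz and $|\min(1,\ell_j/s)-a_j|\le|s-L|/L$, part 1 follows.

*Part 2.* By (S3), $|e(\omega;x_j,y_j)|\le C/r_j$. Also $|(t\,d/dt)^kw(t)|\le C\min(t,1/t)$. Integration by parts in all $k$ frequencies gives

$$|\mathcal V(x,y)|\le\frac C{r_1\cdots r_k}\int_{[\nu_1,\infty)^k}\min\Big(\frac{\prod\omega_j}N,\frac N{\prod\omega_j}\Big)\prod_j\frac{d\omega_j}{\omega_j}\le\frac{CL^{k-1}}{r_1\cdots r_k}.$$

Now divide by $\sqrt{\mathcal V(x)\mathcal V(y)}\asymp NL^{k-1}$.

*Part 3.* Let $\Xi=\sqrt{\mathcal V}\,Z=\sum_{\mathbf v}w(\nu_{\mathbf v}/N)^{1/2}\xi_{\mathbf v}\psi_{\mathbf v}$. By (S2), for all $P>0$,

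$$\sum_vw(\nu_vP/N)\psi_v'(x)^2\le C(N/P)^3,\qquad \sum_{\nu_v\ge P}\nu_v^{-3}\psi_v^2(x)\le CP^{-2}.\tag{S5}$$

Hence $\mathbb E\{\Xi(x)-\Xi(y)\}^2\le CN^3|x-y|^2$. Conclude with the identity

$$\mathbb E\{\Xi(x)-\Xi(y)\}^2=\big(\sqrt{\mathcal V(x)}-\sqrt{\mathcal V(y)}\big)^2+\sqrt{\mathcal V(x)\mathcal V(y)}\;\mathbb E\{Z(x)-Z(y)\}^2.\tag{S6}$$

∎

**Proof of Lemma 2.** The lower bound in (3) is monotonicity. For the upper bound, split according to the index $j$ of the largest coordinate of $b$. By symmetry, $\mathbb P(b_j=\max_ib_i\le a_j)=F(a_j)/k$.

For $k=2$, $F(c)=(2c-1)_+$ and the claims are immediate. For $k\ge3$, $F'(c)$ is proportional to the volume of the section $\{b_1=c\}$ of the convex subset $\{b_1=\max_jb_j\}$ of the simplex. By Brunn's theorem, $(F')^{1/(k-2)}$ is concave on $[1/k,1]$, and it vanishes at both ends. So $F'$ is first nondecreasing and then strictly decreasing. The same holds for $cF'(c)-F(c)$, which starts at $0$, becomes positive, and ends at $-1$. Its unique zero in $(1/k,1)$ is $c_*$, and it lies in the decreasing range.

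On $(c_*,1)$ we have $\sqrt{2kF'}>\theta F'$, so $\gamma>\theta$. If $\hat F$ is the least concave majorant of $F$, then $\gamma=\int_0^1(2k\hat F')^{1/2}$. The Cauchy–Schwarz inequality gives $\gamma<\sqrt{2k}$.

For large $k$, let $y_0=k\log k/(k-1)$. A union bound gives $1-\hat F(y/k)\le e^{-(y-y_0)/2}$ for $y\ge y_0$. Cauchy–Schwarz on $[0,y_0/k]$ and on successive intervals of length $1/k$ gives $\gamma\le\sqrt{2y_0}+O(1)$.

Conversely, write $b$ as a normalized vector of independent exponential variables. For $y=(1-\varepsilon)\log k$, Chebyshev's inequality for their sum gives $F(y/k)\le1/(\varepsilon^2k)+\exp(-k^{\varepsilon^2})$. Hence $\theta^2=2\min_{y>1}y/F(y/k)\ge2(1-\varepsilon)\log k$ for large $k$. ∎

**Proof of Lemma 3.** Give $\mathcal H$ the norm $\|f\|_\lambda^2=\|f\|_2^2+\lambda J(f)$. The effect spaces are orthogonal in this norm. Let $\mathcal R$ and $\mathcal R_S$ be the reproducing kernels of $\mathcal H$ and $\mathcal H_S$, and define $\mathcal W$ by $\langle\mathcal Wf,g\rangle_\lambda=\lambda J(f,g)$. We have

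$$\mathcal R_S(x,y)=\sum_{\mathbf v}w(\nu_{\mathbf v}/N)^{1/2}\psi_{\mathbf v}(x)\psi_{\mathbf v}(y).$$

Use (S2) and $w(t)^{1/2}\le t^{-s}$, with $s=1+1/L$ and with $s=4$. This gives

$$\sup_x\mathcal R_S(x,x)\le CNL^k,\qquad D_\lambda:=\sup_x\mathcal R(x,x)\le CNL^d,$$

and $\|\mathcal R_S(x,\cdot)-\mathcal R_S(y,\cdot)\|_\lambda\le CN^2|x-y|$.

Let $\hat\Sigma=n^{-1}\sum_i\mathcal R(X_i,\cdot)\otimes\mathcal R(X_i,\cdot)$, $\Delta=\hat\Sigma-\mathbb E\hat\Sigma$, and $f^\epsilon=n^{-1}\sum_i\epsilon_i\mathcal R(X_i,\cdot)$. Since $\mathbb E\hat\Sigma+\mathcal W=I$, the normal equations read

$$(I+\Delta)(\hat f-f^*)=f^\epsilon-\mathcal Wf^* .$$

Second moments give $\mathbb E\|\Delta\|_{HS}^2\le D_\lambda^2/n\to0$ and $\mathbb E\|\Delta\mathcal Wf^*\|_\lambda^2\le D_\lambda\lambda J(f^*)/n$. Given the design, the expectation of $\|\Delta f^\epsilon\|_\lambda^2$ is

$$\sigma^2n^{-1}\operatorname{tr}(\Delta\hat\Sigma\Delta)\le\sigma^2n^{-1}(1+\|\Delta\|)\|\Delta\|_{HS}^2 .$$

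Therefore

$$\sqrt n\,\|\hat f-f^*-f^\epsilon+\mathcal Wf^*\|_\lambda=O_{\mathbb P}\big(D_\lambda/\sqrt n+\sqrt{D_\lambda\lambda}\big),$$

which is polynomially small. Since $\mathcal R_S(x,x)/\mathcal V(x)\le CL$ on $B$, its contribution to $\mathcal M_n$ is also polynomially small.

The studentized bias is zero under (a). It is $O(\sqrt{n\lambda L})$ under (b), since $\|\mathcal Wf^*\|_\lambda^2\le\lambda J(f^*)$. It is $O(\sqrt n\lambda)$ under (c), by Cauchy–Schwarz in the eigenbasis. In each case it is $o(L^{-1/2})$.

The remaining term is $n^{-1/2}\sum_i\epsilon_i\mathcal R_S(X_{iS},x)/\{\sigma\sqrt{\mathcal V(x)}\}$, whose covariance is $\rho$. We have $\sqrt n\|f^\epsilon\|_\lambda=O_{\mathbb P}(D_\lambda^{1/2})$. By the Lipschitz bounds, restricting this term and $Z$ to a grid of mesh $N^{-3}$ changes their suprema by polynomially small amounts.

Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) applies to centered i.i.d. vectors in $\mathbb R^p$ with unit variances, $\mathbb E|U_j|^{2+l}\le B_n^l$ for $l=1,2$, and $\mathbb E\max_jU_j^4\le2B_n^4$. It bounds the error of Gaussian approximation over rectangles by

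$$C\{B_n^2\log^7(pn)/n\}^{1/6}+C\{B_n^2\log^3(pn)/\sqrt n\}^{1/3}.$$

Our summands are bounded by $|\epsilon_i|N^{1/2+o(1)}$, so we may take $B_n^2=N^{1+o(1)}$ and $p=O(N^{3k})$. The bound tends to zero. ∎

## S3 Supporting Theoretical Results

**Lemma S1.** *Fix $0<\eta<1/k$. There is a function $r(z)=o(|z|)$ such that, for each fixed $z$ near zero and uniformly over $\eta$-boxes $Q$,*

$$N^{-k\eta-\theta z-r(z)+o(1)}\le\mathbb P\{M_Q>(\gamma+z)\sqrt L\}\le N^{-k\eta-\theta z+o(1)} .$$

**Proof.** Let $U,U'$ be centered Gaussian vectors with unit variances and length at most $N^{k+1}$, with $\operatorname{Cov}U\le\operatorname{Cov}U'+\varepsilon$ entrywise. Slepian's inequality for $U_i+\sqrt\varepsilon\xi_i$ and $U_i'+\sqrt\varepsilon\xi$ gives

$$\mathbb P(\max U'>u+\varepsilon^{1/4}\sqrt L)\le2\mathbb P(\max U>u)+2N^{k+1-1/(2\sqrt\varepsilon)} .\tag{S7}$$

Take a partition $\eta=c_0<\dots<c_p=1$ with $c_q=c_*$. Put $\Delta_i=c_i-c_{i-1}$ and $V_i=F(c_i)-F(c_{i-1})$, so that $\sum_iV_i=1$. The number

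$$\gamma'=\theta F_*+\sum_{i>q}\sqrt{2k\Delta_iV_i}$$

is at least $\gamma$, and tends to $\gamma$ as the mesh tends to zero.

*Upper bound.* Starting from $Q$, split each box of generation $i-1$ into $K_i=\lceil N^{\Delta_i}\rceil^k$ congruent boxes. Attach independent $\mathrm N(0,V_i)$ variables to the boxes of generation $i$. At the center of a final box, let $U$ be the sum along its ancestry. Two centers sharing exactly $i$ generations have $U$-covariance $F(c_i)$. By Lemma 1 and (3), they have $\rho\ge F(c_i)-o(1)$.

Let $M_i$ be the largest sum below a given box of generation $i$. The function $\phi_i(t)=t^{-1}\log\mathbb Ee^{tM_i}$ is nondecreasing in $t>0$, and

$$\phi_{i-1}(t)\le t^{-1}\log K_i+tV_i/2+\phi_i(t).$$

Use $t_i=\theta\sqrt L$ for $i\le q$ and $t_i=(2kL\Delta_i/V_i)^{1/2}$ for $i>q$. This sequence is nondecreasing by Lemma 2. Since $kc_*/\theta=\theta F_*/2$, iteration gives

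$$\phi_0(\theta\sqrt L)\le\{\gamma'-k\eta/\theta+o(1)\}\sqrt L .$$

Apply Markov's inequality, then (S7) with $U'=Z$ on the centers, then (S1) and the symmetry of $Z$. Letting the mesh and $\varepsilon$ tend to zero proves the upper bound.

*Lower bound.* In each side of $Q$ construct nested intervals. Those of generation $i$ have lengths of order $N^{-c_i}$ and are separated by at least this order, with $N^{\Delta_i+o(1)}$ of them in each parent. Attach independent $\mathrm N(0,V_i/k)$ variables to them, and choose one point in each final interval. On the product set, let $U'$ be the sum of the $k$ independent tree fields.

If the $j$th coordinates of two points share exactly $i<p$ generations, then $a_j\le c_{i+1}+o(1)$. So (3) gives $\rho\le\operatorname{Cov}U'+\max_iV_i+o(1)$.

Put $t=\theta+z/F_*$. Call an interval good if its variable is at least $tV_i\sqrt L/k$ when $i\le q$, or at least $(2\Delta_iV_iL/k)^{1/2}$ when $i>q$. In one tree, the expected number of entirely good lines of length $i$ is

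$$e_i=N^{h_t(c_{i\wedge q})-\eta+o(1)},\qquad h_t(c)=c-t^2F(c)/(2k).$$

Splitting pairs of lines at their last common ancestor bounds the second moment of the final count by $e_p^2\sum_{i=0}^p1/e_i$. A good line of length $p$ therefore exists with probability at least $N^{\min h_t-\eta+o(1)}$, where the minimum is over $[\eta,c_*]$. If all $k$ trees have one, then $\max U'\ge(\gamma+z)\sqrt L$.

The function $h_\theta$ is positive on $[\eta,c_*)$ and zero at $c_*$. So the minimizers of $h_t$ tend to $c_*$ as $z\to0$, and

$$k\min h_t=-(t^2-\theta^2)F_*/2+o(|z|)=-\theta z+o(|z|).$$

Apply (S7) with $U=Z$, let the mesh tend to zero, and use the continuity of $\min h_t$ in $z$. ∎

The next lemma turns these logarithmic estimates into an exact ratio.

**Lemma S2.** *If $u=\{\gamma+o(1)\}\sqrt L$ and $s$ is fixed, then uniformly over $\eta$-boxes,*

$$\mathbb P\{M_Q>u+s/(\theta\sqrt L)\}\big/\mathbb P(M_Q>u)\to e^{-s}.$$

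**Proof.** Ehrhard's (1983) inequality implies that $u\mapsto\Phi^{-1}\{\mathbb P(M\le u)\}$ is concave whenever $M$ is a seminorm of a Gaussian vector. Hence

$$g_N(z)=L^{-1/2}\Phi^{-1}\big(\mathbb P\{M_Q\le(\gamma+z)\sqrt L\}\big)$$

is concave and nondecreasing. By Lemma S1, for small fixed $z$ its limit points are $\{2(k\eta+\theta z)\}^{1/2}+o(|z|)$.

On any interval shrinking to zero, $g_N$ therefore tends to $\sqrt{2k\eta}$. Its slopes there lie between the slopes of its chords over $[\delta,2\delta]$ and $[-2\delta,-\delta]$. Letting $N\to\infty$ and then $\delta\to0$, they tend to $\theta/\sqrt{2k\eta}$. Increasing $z$ by $s/(\theta L)$ thus changes $\log\bar\Phi(\sqrt L\,g_N)$ by $-s+o(1)$. ∎

The last lemma is a block version of the normal comparison method.

**Lemma S3.** *Let $Z$ be any continuous centered Gaussian field with unit variance, and let $u\ge0$.*

*(i) If its correlation is at most $r$ in absolute value on $A\times A'$, then*

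$$\mathbb P(M_A>u,\,M_{A'}>u)\le8e^{2r(u+1)^2}\,\mathbb P(M_A>u)\,\mathbb P(M_{A'}>u).$$

*(ii) Let $Q_i$ be finitely many disjoint compact sets, and $r_{il}=\sup_{Q_i\times Q_l}|\rho|$. Let $\mathbb P_t$ be the law obtained by multiplying all correlations between different sets by $t\in[0,1]$. If $\chi:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,u]$, and vanishes for large arguments, then*

$$\Big|\mathbb E\prod_i\chi(M_{Q_i})-\prod_i\mathbb E\chi(M_{Q_i})\Big|\le\|\chi'\|_\infty^2\sum_{i\ne l}r_{il}\sup_t\mathbb P_t(M_{Q_i}>u,\,M_{Q_l}>u).$$

**Proof.** It suffices to treat finite sets. Each $M_A$ is then the maximum of distinct standard normal variables $U_i$ of the form $\pm Z(x)$.

(i) We use an observation found in Chernozhukov, Chetverikov and Kato (2015). The event $U_j\le U_i$ can be written $U_j-\rho_{ij}U_i\le(1-\rho_{ij})U_i$, and the left side is independent of $U_i$. So $\mathbb P(U_i=M_A\mid U_i=z)$ is nondecreasing in $z$. Summing over $i$ shows that $\mathbb P(M_A>u)/\bar\Phi(u)$ is nondecreasing in $u$. The normal hazard rate is at most $u+1$ on $(-\infty,u]$, so

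$$\mathbb P(M_A>u-s)\le e^{(u+1)s_+}\mathbb P(M_A>u).\tag{S8}$$

Now compare two fields. In the first, add $\sqrt r\xi_1$ to the variables of $A$ and $\sqrt r\xi_2$ to those of $A'$. In the second, make the two families independent and add $\sqrt r\xi$ to both. Each family has the same law in the two fields, and the cross-covariances are larger in the second. By Slepian's inequality, so is the probability that both maxima exceed $u$. Restricting to $\xi_1,\xi_2\ge0$ in the first field and using (S8) in the second,

$$\tfrac14\mathbb P(M_A>u,M_{A'}>u)\le\mathbb P(M_A>u)\,\mathbb P(M_{A'}>u)\,\mathbb Ee^{2(u+1)\sqrt r\xi_+}.$$

The last factor is at most $2e^{2r(u+1)^2}$.

(ii) Replace each maximum by $M^\beta=\beta^{-1}\log\sum_je^{\beta U_j}$, whose gradient has $\ell_1$-norm one. By Gaussian interpolation, the derivative of $\mathbb E_t\prod_i\chi(M^\beta_{Q_i})$ involves only mixed derivatives across different sets. Its absolute value is at most

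$$\tfrac12\sum_{i\ne l}r_{il}\,\mathbb E_t\big|\chi'(M_{Q_i}^\beta)\chi'(M_{Q_l}^\beta)\big| .$$

Integrate over $t$ and let $\beta\to\infty$. ∎

## S4 Proofs of Theorems

### S4.1 Proof of Theorem 1

By Lemma 3 it suffices to treat $M_B$. Put $\zeta=1/(16k^3)$ and $\eta=\zeta/(9k^2)$. Divide each side of $B$ into $\lceil N^\eta\rceil$ equal intervals, and remove a gap of length $N^{-2\eta}$ around each division point. Products of the remaining intervals are called *blocks*. Let $u=\{\gamma+o(1)\}\sqrt L$. By Lemma S1, the maximum on a $\zeta$-box exceeds $u$ with probability at most $N^{-k\zeta+o(1)}$.

**Part 1.** The gaps are covered by $O(N^{k\zeta-\eta})$ $\zeta$-boxes. They contain an exceedance with probability at most $N^{-\eta+o(1)}$, and can be ignored.

**Part 2.** We bound the sum in Lemma S3(ii). By Lemma 1(2), pairs of blocks separated in every coordinate contribute $O(N^{4k\eta-1})$.

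There are $O(N^{(2k-1)\eta})$ other pairs $Q\ne Q'$. Such a pair is separated in some coordinate, say the first, so $a_1\le2\eta$ on $Q\times Q'$. Divide both blocks into $\zeta$-boxes. This gives $O(N^{2k(\zeta-\eta)})$ pairs of small boxes, of two kinds.

- If their second sides are at least $N^{-\zeta}$ apart, Lemma 1 gives $|\rho|\le\mathbb P(b_1\le2\eta,b_2\le\zeta)+o(1)\le2k^2\eta\zeta+o(1)$.
- The others form a fraction $O(N^{\eta-\zeta})$, and have $|\rho|\le\mathbb P(b_1\le2\eta)+o(1)\le2k\eta+o(1)$.

Since $\gamma^2\le2k$, Lemma S3(i) gives, uniformly in $t$,

$$\mathbb P_t(M_Q>u,M_{Q'}>u)\le N^{-2k\eta+o(1)}\big(N^{8k^3\eta\zeta}+N^{\eta-\zeta+8k^2\eta}\big)\le N^{-2k\eta+\eta/2+o(1)} .$$

The whole sum is thus at most $N^{-\eta/2+o(1)}$. Take $\chi$ decreasing from one to zero on $[u,u+1/L]$, with $\|\chi'\|_\infty\le2L$, and repeat at the level $u-1/L$. With Part 1, we obtain

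$$\prod_Q\mathbb P(M_Q\le u-1/L)-o(1)\le\mathbb P(M_B\le u)\le\prod_Q\mathbb P(M_Q\le u+1/L)+o(1).\tag{S9}$$

**Part 3.** Let $\Lambda(u)=\sum_Q\mathbb P(M_Q>u)$. By Lemma S1, $\Lambda((\gamma+z)\sqrt L)$ tends to zero for small $z>0$ and to infinity for small $z<0$. It is continuous in this range by Ehrhard concavity. Hence $\Lambda(u_0)=1$ for some $u_0=\{\gamma+o(1)\}\sqrt L$.

Lemma S2 gives $\Lambda(u_0+s/(\theta\sqrt L))\to e^{-s}$, and the summands tend to zero uniformly. By (S9),

$$\mathbb P\{M_B\le u_0+s/(\theta\sqrt L)\}\to\exp(-e^{-s}).$$

In particular $u_\lambda=u_0+o(L^{-1/2})$, which completes the proof. ∎

### S4.2 Proof of Theorem 2

We show that, whenever $\kappa=u^2/L\to4$,

$$\Lambda(u)\sim2KN^2\bar\Phi(u).\tag{S10}$$

Solving $\Lambda(u_0)=1$ then gives the stated expansion.

**Part 1 (the constant).** The spectral measure of $W_x$ is absolutely continuous and has a finite fourth moment, so the paths are $C^1$. Under the tilt $e^{\Theta_x(T)}$, the process $\Theta_x(T+\cdot)-\Theta_x(T)$ has the law of $\Theta_x$. Also,

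$$\sup_{[0,T+T']}e^{\Theta_x}\le\sup_{[0,T]}e^{\Theta_x}+\sup_{[T,T+T']}e^{\Theta_x}-e^{\Theta_x(T)} .$$

Thus $H_T-1$ is subadditive, the limit $H$ exists, and

$$H(x)\le H_1(x)-1\le\mathbb E\int_0^1\{(e^{\Theta_x})'\}_+=\mathbb E\,W_x'(0)_+=\{\Gamma_x''(0)/(4\pi)\}^{1/2}.$$

The right side is bounded in $x$ by (S5). The pathwise inequality behind the second step is strict when $\Theta_x'(0)<0<\Theta_x'(1)$. This event has positive probability, because the stationary process $W_x'$ has a spectral density.

**Part 2 (small squares).** Let $x_N\to x\in B$. We claim that, for $s,s'\in\mathbb R^2$,

$$u^2\,\mathbb E\{Z(x_N+s/N)-Z(x_N+s'/N)\}^2\to\Gamma_{x_2}(s_1-s_1')+\Gamma_{x_1}(s_2-s_2').\tag{S11}$$

Split the increment of $\Xi$ into one increment in each coordinate. For $|y-y'|=s/N$ and fixed $\nu$, (S3) gives

$$\sum_vw(\nu_v\nu/N)\{\psi_v(y)-\psi_v(y')\}^2=\frac{2N}{\pi\nu}\int_0^\infty w(t)\{1-\cos(st/\nu)\}\,dt+O(1).$$

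By (S5), the terms of the first increment with $\nu_{v_2}\ge P$ have variance $O(N/P^2)$. The same holds for the terms of the second with $\nu_{v_1}\ge P$. The finitely many terms with both frequencies below $P$ have variance $o(N)$. So we may pass to the limit termwise, and the covariance of the two increments is $o(N)$. Since $\mathcal V(x)=\bar wNL/\pi^2+O(N)$, (S6) gives (S11).

Next we use Pickands' conditioning argument. The residual $R(y)=u\{Z(y)-\rho(x_N,y)Z(x_N)\}$ is independent of $Z(x_N)$. Given $Z(x_N)=u-\tau/u$,

$$Z(y)>u\iff R(y)-u^2\{1-\rho(x_N,y)\}>\rho(x_N,y)\,\tau .\tag{S12}$$

Put $y=x_N+s/N$. By (S11) and Lemma 1(3), the process $R(y)-u^2\{1-\rho(x_N,y)\}$ converges weakly in $C([0,T]^2)$ to $\Theta_{x_2}(s_1)+\Theta_{x_1}(s_2)$, with independent summands. The density of $\tau$ is $\{1+o(1)\}\bar\Phi(u)e^{\tau-\tau^2/(2u^2)}$. Borell–TIS bounds the conditional probability of an exceedance by $C_Te^{-\tau_+^2/C_T}$. Dominated convergence gives

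$$\mathbb P\Big(\sup_{x_N+[0,T/N]^2}Z>u\Big)\Big/\bar\Phi(u)\to H_T(x_1)H_T(x_2).\tag{S13}$$

Since the sequence $x_N$ was arbitrary, the convergence is uniform and the limit is continuous. The contribution of $|\tau|>\tau_0$ is uniformly small when $\tau_0$ is large.

**Part 3 (distant exceedances).** Fix $\tau_0$, and condition on $Z(x)=u-\tau/u$, with $x$ in a block $Q$ and $|\tau|\le\tau_0$. For $k=2$, Lemma 1 reads

$$L\{1-\rho(x,y)\}=\min\Big\{L,\sum_j\log^+(N|x_j-y_j|)\Big\}+O(1).$$

Let $A_{l_1,l_2}$ be the set of $y\in Q$ with $\lfloor\log^+(N|x_j-y_j|)\rfloor=l_j$ for $j=1,2$. Put $l=l_1+l_2$ and $l'=\min(l,L)$. If this set is nonempty, then $l\le2(1-\eta)l'+O(1)$, and it is covered by $Ce^l$ cells.

On this set, the variances of $R$ and of its increments are at most $2\kappa l'+O(1)$. Apply Sudakov–Fernique to one point per cell, comparing with independent variables of variance $\kappa l'+O(1)$, and use (S1) inside the cells. This gives

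$$\mathbb E\sup_{A_{l_1,l_2}}R\le\sqrt{2\kappa ll'}+O(\sqrt l)\le\{\sqrt{1-\eta}+o(1)\}\kappa l'+O(\sqrt l).$$

By (S12), an exceedance requires $\sup R\ge\kappa l'-O(1)$. By Borell–TIS this has probability at most $e^{-l/C}$ for large $l$, and these bounds are summable over $(l_1,l_2)$.

Combining this with the last sentence of Part 2, we find $\varepsilon(D)\to0$ as $D\to\infty$ such that, for large $N$ and all $x\in Q$,

$$\mathbb P\Big(\sup_{x+[0,1/N]^2}Z>u,\ \sup_{y\in Q,\ |y-x|_\infty\ge D/N}Z(y)>u\Big)\le\varepsilon(D)\bar\Phi(u).\tag{S14}$$

**Part 4 (summation).** Let $T$ be an integer and $K_T=\int_BH_T(x_1)H_T(x_2)\,dx$. For an upper bound, cover each block by squares of side $T/N$. For a lower bound, pack such squares with gaps $D/N$, and count the disjoint events that exactly one of them contains an exceedance. By (S13) and (S14), all limit points of

$$\frac{\sum_Q\mathbb P(\sup_QZ>u)}{N^2\bar\Phi(u)}\quad\text{lie in}\quad\Big[\frac{K_T-T^2\varepsilon(D)|B|}{(T+D)^2},\ \frac{K_T}{T^2}\Big].$$

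Letting $T\to\infty$ and then $D\to\infty$ shows that the limit is $K$. Taking $T=1$ and $\varepsilon(D)<1$ shows that $K>0$, since $K_1\ge|B|$.

Finally, if both $Z$ and $-Z$ exceed $u$ on $Q$, then $\sup_{Q\times Q}\{Z(x)-Z(y)\}>2u$. This field has variance at most $2+o(1)$, and there are $O(N^{4-4\eta})$ pairs of cells. By (S1) and a union bound, the probability is at most $N^{-4\eta+o(1)}$. Its sum over blocks is negligible compared with $N^2\bar\Phi(u)=N^{o(1)}$. This proves (S10). ∎

### S4.3 Proof of Theorem 3

We use three published results. Let $V$ be a smooth, positive, nonincreasing function on $[0,s]$, and put

$$t=\sqrt{2\log2/V},\qquad E=\mathsf a\,2^{-1/3}(t'\sqrt V)^{2/3},\qquad V_i=V(i/h),\qquad t_i=t(i/h).$$

Consider the binary branching random walk with independent $\mathrm N(0,V_i)$ steps in generation $i\le sh$. As $h\to\infty$:

- **(B1)** (Mallein, 2015, Theorem 1.3.) Its maximum is $\sum_{i\le sh}t_iV_i-h^{1/3}\int_0^sE/t+o_{\mathbb P}(h^{1/3})$.
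- **(B2)** (Mallein, 2015, Theorems 1.6 and 2.1.) Let $P_i$ be a random walk with these steps, and let $g_i=h^{1/3}g(i/h)$ with $g$ continuous. Uniformly in the starting point,
$$\mathbb E\Big[e^{\sum_{i\le sh}(t_{i+1}-t_i)(P_i-g_i)};\ P_i\le g_i\text{ for all }i\le sh\Big]\le e^{-h^{1/3}\int_0^sE+o(h^{1/3})}.$$
- **(B3)** (Fang and Zeitouni, 2010, Theorem 1.) If $V$ is constant, then with probability tending to one some line of descent stays above $i\,tV-Ch^{1/3}$ at every generation $i\le sh$.

Let $p=\lfloor L/\log2\rfloor$, $h=\theta^{-2}p+O(1)$ and $q=p-h=c_*p+O(1)$. For any given accuracy we use only finitely many rational $s$, and we choose $h$ divisible by their denominators.

The *fine tree* has $h$ generations and $V(s)=2\log2\cdot\theta^{-2}(1-s)$, so that $t(s)=\theta(1-s)^{-1/2}$. Direct computation gives

$$\sum_{l>i}V_l=L\Big(\frac{h-i}p\Big)^2+O(1),\qquad \sum_{i<h}t_iV_i=\tfrac43\theta^{-3}L+O(1),\qquad h^{1/3}\int_0^1\frac Et\sim\frac A3L^{1/3}.\tag{S15}$$

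Put $z_h=\frac43\theta^{-3}L-\frac A3L^{1/3}$. It suffices to prove

$$\sqrt L\,\sup_BZ=\theta F_*L+3z_h+o_{\mathbb P}(L^{1/3}).$$

Because $V(1)=0$, the end of the fine tree needs separate treatment. Fix $\varepsilon>0$ and a sufficiently small rational $\delta>0$.

**Part 1 (upper tail of the fine tree).** Add an independent $\mathrm N(0,C_0)$ variable to each leaf, for a fixed $C_0$, and let $M^+$ be the maximum. We show that, for large $N$,

$$\mathbb P(M^+>z_h+z)\le e^{-\theta z+\varepsilon L^{1/3}},\qquad z\ge0 .\tag{S16}$$

Center generation $i$ by $\sum_{l\le i}t_lV_l$. Put $h'=h-\lceil\sqrt h\rceil$ and $g(s)=-\int_0^{s\wedge(1-\delta)}E/t$. Tilt step $i$ by $t_i$, and use $t_i^2V_i=2\log2$ and summation by parts. The expected number of vertices that first cross the barrier $z+g_i$ at generation $j\le h'$ is then at most

$$e^{-t_1z-\sum_{i\le j}t_i(g_i-g_{i-1})}\;\mathbb E\Big[e^{\sum_{i<j}(t_{i+1}-t_i)(P_i-z-g_i)};\ P_i\le z+g_i\text{ for all }i<j\Big],\tag{S17}$$

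where $P_0=0$. The first factor is at most

$$\exp\Big\{-\theta z+h^{1/3}\int_0^{(j/h)\wedge(1-\delta)}E+o(h^{1/3})\Big\}.$$

The second factor is nonincreasing in $j$. Applying (B2) on a sufficiently fine finite grid of $s\le1-\delta$, we bound (S17) by $e^{-\theta z+\varepsilon L^{1/3}/2}$, uniformly in $j$ and $z$.

Let $R$ be the largest sum below a vertex of generation $h'$, including the leaf noise. It is a maximum of $2^{\lceil\sqrt h\rceil}$ Gaussian variables of bounded variance, and $t_{h'}\asymp h^{1/4}$. Hence $\mathbb P(R>Ch^{1/4}+y)\le e^{-t_{h'}y}$ for all $y$. It follows that (S17) with $j=h'$ also bounds the expected number of non-crossing vertices whose centered position plus $R$ exceeds $z+g_{h'}+Ch^{1/4}$.

Sum these bounds over $j$. By (S15), $g_{h'}/L^{1/3}$ is arbitrarily close to $-A/3$ when $\delta$ is small. This gives (S16).

**Part 2 (lower bound for the fine tree).** Stop at generation $h''=h-\lceil h^{0.55}\rceil$. This changes $\sum t_iV_i$ by $O(h^{0.325})=o(h^{1/3})$. Apply (B1) to the first $(1-\delta)h$ generations, and continue from the best vertex.

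The later steps, multiplied by $t_i$, are i.i.d. $\mathrm N(0,2\log2)$. By (B3), along some line all partial sums of $t_i\times(\text{step}-t_iV_i)$ exceed $-Ch^{1/3}$. Since $1/t_i$ decreases, Abel summation shows that the centered steps on this line sum to at least $-C\sqrt\delta\,h^{1/3}$. Hence the maximum at generation $h''$ exceeds $z_h-\varepsilon L^{1/3}$ with probability tending to one.

**Part 3 (upper bound for $Z$).** Divide each side of $B$ dyadically $p$ times. By (S1), restricting $\sqrt LZ$ to the centers of the final cells changes its supremum by $O_{\mathbb P}(1)$.

On each of the $8^q$ boxes of generation $q$, independently, let $U$ be the sum of one Gaussian variable and three independent fine trees, one for each coordinate. Choose the variance of that variable so that $\operatorname{Var}U=L$. By (S15), it equals $F_*L+O(1)$.

A union bound gives $G(a)\ge1-\sum_j(1-a_j)^2$. Together with Lemma 1 and (S15), this yields $\operatorname{Cov}U\le L\rho+C_0$ for some $C_0$.

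Add leaf noise of variance $C_0$ to every fine tree, and call the result $U^+$. Variances increase by $3C_0$, and covariances of distinct points increase by at most $2C_0$. By Slepian's inequality, $\max U^+$ stochastically dominates $\max\sqrt LZ+\sqrt{3C_0}\,\xi$.

At $t=\theta-1/L$, (S16) gives $\mathbb Ee^{t(M^+-z_h)}\le CLe^{\varepsilon L^{1/3}}$. Also $\log8^q=3c_*L+O(1)=\theta^2F_*L/2+O(1)$. Markov's inequality now yields

$$\mathbb P(\max U^+>\theta F_*L+3z_h+y)\le CL^3e^{-ty+3\varepsilon L^{1/3}} .$$

Since $\varepsilon$ is arbitrary, the upper bound follows.

**Part 4 (lower bound for $Z$).** For each coordinate take an independent binary tree. Its first $q$ generations have step variance $2\log2/\theta^2$, and they are followed by the first $h''$ generations of the fine tree. The cumulative variance at generation $i$ is

$$\Sigma_i=L\hat F(i/p)/3+O(1)\ge LF(i/p)/3-O(1).$$

The deficit $V_*=L/3-\Sigma_{q+h''}$ has order $L^{0.1}$. Add a root variable of variance $V_*$, so that every leaf has variance $L/3$. By (B1) with constant variance and by Part 2, the maximum of each tree exceeds $\theta F_*L/3+z_h-2\varepsilon L^{1/3}$ with probability tending to one.

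Identify the leaves with the centers of the dyadic intervals of the corresponding side of $B$. Discard a leaf if, for some $i$, it is within $2^{-i}L^{-2}$ of an endpoint of its generation-$i$ interval. This removes a fraction $O(1/L)$ of the leaves. The maximizing leaf is uniform by symmetry, so it is retained with probability tending to one.

Two distinct retained leaves sharing exactly $i$ generations have $a_j\le i/p+O(\log L/L)$. Thus $LF(a_j)/3\le\Sigma_i+O(\log L)$, whereas their tree covariance is $\Sigma_i+V_*$. For equal leaves, both $LF(a_j)/3$ and the tree covariance equal $L/3$.

Distinct points of the product set differ in at least one coordinate, and $V_*\gg\log L$. So Lemma 1 and the upper bound in (3) show that $L\rho$ is at most the covariance of the sum of the three trees. The variances agree. By Slepian's inequality,

$$\mathbb P\big\{\sqrt L\sup_BZ\ge\theta F_*L+3z_h-6\varepsilon L^{1/3}\big\}\to1 .$$

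Both bounds also hold for $-Z$. Hence $M_B=\gamma_3\sqrt L-AL^{-1/6}+o_{\mathbb P}(L^{-1/6})$, and its quantile $u_\lambda$ has the same expansion. ∎
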